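\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[sort,numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\Orth}{\textnormal{\textsc{Orth}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Computing an All-Orthogonal Two-Sided Quaternion\\ Higher-Order Singular Value Decomposition Is PPA-Complete}
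\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of the real or complex higher-order singular value decomposition (HOSVD) is orthogonal in every mode, and one matrix SVD per mode computes it. In the two-sided quaternion HOSVD, where some factors act from the left and the others from the right, the known algorithm guarantees orthogonality in only two modes. This work shows that the obstruction is computational. Fix the order, a split with at least one mode on each side, and a set of modes. We prove that (i) a core that is orthogonal in these modes always exists, and finding an approximately orthogonal one lies in the class PPA, (ii) the problem takes polynomial time if the set has at most one mode on each side, and (iii) it is PPA-complete otherwise, even for pure quaternion tensors and an inverse-polynomial tolerance. In particular, a polynomial-time all-orthogonal two-sided HOSVD of third-order quaternion tensors would compute Nash equilibria of bimatrix games in polynomial time and factor integers in randomized polynomial time.
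\end{abstract}

\section{Introduction}

A general tensor cannot be diagonalized by unitary transformations of its modes. The higher-order singular value decomposition (HOSVD) \cite{hosvd} replaces diagonality by \emph{all-orthogonality}: in every mode, distinct subtensors of the core are orthogonal. Over the real and complex numbers, each mode is handled by a separate matrix SVD.

Quaternion tensors represent data such as color videos and three-dimensional vector fields. Their mode products do not commute, so treating one mode can undo the orthogonality of another. Miao et al.\ \cite{miao} introduced a quaternion HOSVD with left multiplications. They obtained orthogonality in one mode and remarked that all-orthogonality is difficult to achieve. Ya and Yang \cite{ya} let some factors act from the left and the others from the right. Their two-sided decomposition (TS-QHOSVD) runs on two processors and is orthogonal in the first and the last mode. In the remaining modes it makes only the real parts of the inner products vanish. Other approaches restrict the inner factors to be real \cite{imhogiemhe,flamant}, or use different formats, such as tubal SVDs \cite{hoyos} and CP decompositions \cite{ordercp}. To our knowledge, this literature does not settle whether an efficient algorithm can go beyond two orthogonal modes.

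This work answers the question for the two-sided format. The answer involves the class PPA \cite{papadimitriou} of search problems whose solutions are guaranteed by a parity argument. We prove that \emph{making two modes on the same side orthogonal is PPA-complete}, and that asking for all modes is no harder. Hardness holds already for pure third-order tensors and an inverse-polynomial tolerance. Hence, unless every problem in PPA can be solved in polynomial time, the two orthogonal modes of TS-QHOSVD are the most that any polynomial-time algorithm can guarantee in this format. Theorem \ref{thm:main} classifies every set of modes.

Many rank, eigenvalue and best-approximation problems for tensors are NP-hard \cite{hillar}. The present problem is of another kind. It involves no truncation and no optimization, it always has a solution, and it is easy over $\RR$ and $\mathbb C$. Over the quaternions it becomes equivalent to the computational Borsuk--Ulam problem \cite{abb} and to consensus halving \cite{fg,constantppa}.

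The main step shows that the orthogonality equations can approximate arbitrary sparse systems of odd equations. A $2\times2$ block of one factor stores a point of the four-dimensional sphere. The next factor must diagonalize a matrix that depends on these points. Through non-commutativity, its eigenvectors feed three equations back to each block. The difficulty is that every eigenvector may be multiplied by an arbitrary unit quaternion, which rotates its contribution. We arrange the contributions on triangles so that, to first order, only one of them survives for each block.

Sect.~\ref{sec:pre} collects notation and background. Sect.~\ref{sec:gram} treats the Gram matrices of the core. Sect.~\ref{sec:main} states the classification and proves the upper bounds. Sect.~\ref{sec:hard} proves hardness, and Sect.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
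The imaginary units of the quaternions $\HH$ are $\im_1,\im_2,\im_3$, and $q=\Rea q+\Ima q$. A quaternion or tensor is \emph{pure} if its real part is zero. We identify pure quaternions with $\RR^3$, so that $pq-qp=2\,p\times q$ for pure $p,q$. The conjugate transpose is $(\cdot)^H$, and $\Sp(n)$ is the group of $n\times n$ unitary quaternion matrices. We write $\mat e_a$ for coordinate vectors and $\tr\mat A$ for the sum of the diagonal entries of $\mat A$. The matrix $\off(\mat A)$ is $\mat A$ with its diagonal set to zero. The real part of the trace is invariant under unitary similarity, but the trace itself is not. Unlabelled norms are Frobenius norms.

A Hermitian quaternion matrix is unitarily diagonalizable \cite{zhang}. For rational input, this can be done to tolerance $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, with a real transformation if the input is real. For example, each step of Jacobi's method with the largest pivot multiplies $\|\off(\cdot)\|^2$ by at most $1-n^{-2}$ for a matrix of order $n$.

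\paragraph{Search problems}
Suppose that a Boolean circuit lists the neighbors of each vertex in a graph of maximum degree two, and that one vertex of degree one is given. Then another such vertex exists. PPA consists of the search problems that reduce in polynomial time to finding one \cite{papadimitriou}. We use the following complete problem, which comes from Tucker's combinatorial lemma.

\begin{theorem}[2D-Tucker \cite{abb}]\label{thm:tucker}
The following problem is PPA-complete. A Boolean circuit computes a labeling $\lambda:\{1,\dots,J\}^2\to\{\pm1,\pm2\}$, with $J$ written in binary, such that $\lambda(J+1-a,J+1-b)=-\lambda(a,b)$ on the boundary of the grid. Find two points at $\ell_\infty$-distance one with opposite labels.
\end{theorem}

\section{Left and Right Gram Matrices}\label{sec:gram}

Let $\ten T\in\HH^{I_1\times\cdots\times I_N}$ and $0\le m\le N$. Modes $1,\dots,m$ are called \emph{left modes}, and the others \emph{right modes}. For factors $\mat U_k\in\HH^{I_k\times I_k}$, the core of \cite{ya} is
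\[
\ten S=\mat U_1^H\times_1^L\cdots\mat U_m^H\times_m^L\ten T\times_{m+1}^R\mat U_{m+1}\cdots\times_N^R\mat U_N,
\]
which means that
\begin{equation}\label{eq:core}
s_{a_1\cdots a_N}=\sum_{i_1,\dots,i_N}\overline{\mat U_1(i_1,a_1)}\cdots\overline{\mat U_m(i_m,a_m)}\;t_{i_1\cdots i_N}\;\mat U_{m+1}(i_{m+1},a_{m+1})\cdots\mat U_N(i_N,a_N).
\end{equation}
For unitary factors, undoing the products in reverse order recovers $\ten T$ from $\ten S$.

The left and right inner products are $\langle\ten A,\ten B\rangle_L=\sum a\bar b$ and $\langle\ten A,\ten B\rangle_R=\sum\bar ab$, summed over corresponding entries. Let $\ten S_{i_k=a}$ be the subtensor whose $k$-th index is $a$.

\begin{definition}[Orthogonality in a mode]
The mode-$k$ Gram matrix of $\ten S$ is the Hermitian matrix
\[
\mat G_k(a,b)=\begin{cases}\langle\ten S_{i_k=a},\ten S_{i_k=b}\rangle_L,&k\le m,\\ \langle\ten S_{i_k=a},\ten S_{i_k=b}\rangle_R,&k>m.\end{cases}
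\]
The core is \emph{orthogonal in mode $k$} if $\mat G_k$ is diagonal, and \emph{all-orthogonal} if this holds for every $k$.
\end{definition}

\begin{lemma}\label{lem:gram}
\begin{enumerate}[i)]
\item For arbitrary factors, replacing $\mat U_k$ by $\mat U_k\mat O$, with $\mat O$ real orthogonal, replaces $\mat G_k$ by $\mat O^T\mat G_k\mat O$ and preserves the other Gram matrices.
\item For unitary factors, the Gram matrices of the left modes do not depend on the right factors, and conversely.
\end{enumerate}
\end{lemma}

\begin{proof}
Real numbers commute with all factors in \eqref{eq:core}. The new core in i) is therefore obtained by applying $\mat O^T$ to mode $k$ of the old one, and the claim follows.

For ii), arrange $\ten T$ as a matrix $\mat M$, with rows indexed by the left modes and columns by the right modes. The core becomes $\mat P^H\mat M\mat Q$. Here $\mat P$ and $\mat Q$ are products of the unitary matrices $\mat I\otimes\mat U_k\otimes\mat I$ for the left and the right modes, respectively. The left Gram matrices are partial traces of $\mat P^H\mat M\mat M^H\mat P$. The right ones are partial traces of $\mat Q^H\mat M^H\mat M\mat Q$.
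\end{proof}

Taking permutation matrices in i) shows that the ordering property of the HOSVD can always be imposed afterwards. We therefore consider only orthogonality.

\section{The Complexity of Orthogonal Cores}\label{sec:main}

\subsection{Known decompositions}

The complex HOSVD \cite{hosvd} makes every $\mat G_k$ diagonal. The quaternion HOSVD of \cite{miao} has $m=N$ and makes $\mat G_1$ diagonal. TS-QHOSVD \cite{ya} makes $\mat G_1$ and $\mat G_N$ diagonal, together with every $\Rea\mat G_k$.

\subsection{The classification}

\begin{definition}
Fix $N$, $m$ and $K\subseteq\{1,\dots,N\}$. The input of $\Orth(N,m,K)$ is a nonzero quaternion tensor $\ten T$ of order $N$ with rational components, and a rational $\varepsilon\in(0,1)$ written in binary. A solution consists of factors with rational components such that
\[
\|\mat U_k^H\mat U_k-\mat I\|\le\varepsilon\quad(1\le k\le N),\qquad \|\off(\mat G_k)\|\le\varepsilon\|\ten T\|^2\quad(k\in K).
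\]
\end{definition}

\begin{theorem}[Complexity of the two-sided quaternion HOSVD]\label{thm:main}
Fix $N$, $1\le m\le N-1$ and $K\subseteq\{1,\dots,N\}$.
\begin{enumerate}[i)]
\item Every tensor has unitary factors whose core is orthogonal in all modes of $K$, and $\Orth(N,m,K)$ lies in PPA. This part also holds for $m=0$ and $m=N$.
\item If $K$ contains at most one left mode and at most one right mode, then $\Orth(N,m,K)$ can be solved in polynomial time.
\item Otherwise, $\Orth(N,m,K)$ is PPA-complete. It remains so for pure tensors and $\varepsilon\ge(I_1\cdots I_N)^{-c}$, for a suitable constant $c$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $N\ge3$ and $1\le m\le N-1$. Making any three prescribed modes orthogonal is PPA-complete, and so is computing an all-orthogonal core. An algorithm for either task that is polynomial in the input length and $1/\varepsilon$ would find Nash equilibria of bimatrix games in polynomial time and factor integers in randomized polynomial time.
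\end{corollary}

\begin{proof}
Among any three modes, two lie on the same side. Finding a Nash equilibrium of a bimatrix game lies in $\mathrm{PPAD}\subseteq\mathrm{PPA}$ \cite{papadimitriou}. Factoring has a randomized polynomial-time reduction to a problem in PPA \cite[Theorem 3.7]{jerabek}.
\end{proof}

\subsection{Upper bounds}

We need a Borsuk--Ulam theorem for products of spheres. Its existence part is a special case of the theorem of Ramos \cite{ramos}. Appendix \ref{sec:app} gives a proof that also yields the computational part.

\begin{lemma}\label{lem:bu}
Let $X=\Sph^{d_1}\times\cdots\times\Sph^{d_r}$, with all $d_l\ge1$. To each $l$ assign $d_l$ continuous real functions on $X$. Suppose that each of them is odd in the $l$-th variable, even in every later variable, and either odd or even in each earlier variable. Then all these functions have a common zero.

Suppose also that the dimensions are given in unary, the parities are known, the functions can be evaluated to any precision in polynomial time, and a Lipschitz constant and a tolerance $\mu$ are given in binary. Then finding a point where all the functions have modulus at most $\mu$ lies in PPA.
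\end{lemma}

We apply the lemma to equations that describe the usual reduction of a Hermitian quaternion matrix to real tridiagonal form (cf.\ \cite{bbm}). Here the matrix itself depends on the unknown transformation.

\begin{proof}[Proof of Theorem \ref{thm:main} i) and ii)]
i) Scale $\ten T$ so that $1/2\le\|\ten T\|\le1$. Regard each column of each factor as an independent unit vector, and put $\mat A_k=\mat U_k\mat G_k\mat U_k^H$. By Lemma \ref{lem:gram} i), every $\mat A_k$ is even in every column of every factor.

Fix $k$. Write $n=I_k$ and $\mat A=\mat A_k$, and let $\mat u_1,\dots,\mat u_n\in\Sph^{4n-1}\subset\HH^n$ be the columns of $\mat U_k$. Introduce further variables $\mat w_{b,c}\in\Sph^{4n-1}$ for $1\le b$ and $b+2\le c\le n$. List the variables by starting with $\mat u_1$ and appending $\mat w_{b,b+2},\dots,\mat w_{b,n},\mat u_{b+1}$ for $b=1,\dots,n-1$. Assign equations as follows.
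\begin{itemize}
\item To $\mat w_{b,c}$ assign $\mat w_{b,c}^H\mat x=0$ for $\mat x=\mat u_1,\dots,\mat u_b,\mat A\mat u_b,\mat w_{b,b+2},\dots,\mat w_{b,c-1}$. These are $4(c-1)\le4n-4$ real equations.
\item To $\mat u_{b+1}$ assign $\mat u_{b+1}^H\mat x=0$ for $\mat x=\mat u_1,\dots,\mat u_b,\mat w_{b,b+2},\dots,\mat w_{b,n}$, and also $\Ima(\mat u_{b+1}^H\mat A\mat u_b)=0$. These are $4n-1$ real equations.
\end{itemize}
Add zero functions until each variable has $4n-1$ equations, and concatenate the lists of all modes. The parity assumptions of Lemma \ref{lem:bu} hold.

At a common zero, $\mat U_k$ is unitary, so $\mat G_k=\mat U_k^H\mat A\mat U_k$. For each $b<n$, the vectors $\mat u_1,\dots,\mat u_{b+1},\mat w_{b,b+2},\dots,\mat w_{b,n}$ form an orthonormal basis. Hence $\mat A\mat u_b$ is a right linear combination of $\mat u_1,\dots,\mat u_{b+1}$, and its last coefficient is real. The Hermitian matrix $\mat G_k$ is thus real and tridiagonal. Choose a real orthogonal $\mat O_k$ that diagonalizes it. By Lemma \ref{lem:gram} i), the factors $\mat U_k\mat O_k$ give an all-orthogonal core.

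The equations are polynomials of bounded degree whose Lipschitz constants are polynomial in the dimensions. If they hold within $\mu$, the same argument bounds $\|\mat U_k^H\mat U_k-\mat I\|$ and $\|\Ima\mat G_k\|$ by $\mu$ times a polynomial in the dimensions. Take $\mu$ to be $\varepsilon$ divided by a sufficiently large such polynomial. Rounding the factors and approximately diagonalizing each $\Rea\mat G_k$ then gives a solution. So the problem lies in PPA.

ii) For $k\in K$, let $\mat U_k$ diagonalize the mode-$k$ Gram matrix of $\ten T$ itself, and let all other factors be identities. At most one factor on each side is nontrivial, so Lemma \ref{lem:gram} ii) shows that $\mat G_k$ is diagonal for $k\in K$. Approximate diagonalization gives the required tolerance in polynomial time.
\end{proof}

\section{Hardness Analysis}\label{sec:hard}

\subsection{Odd systems}

The reduction passes through the following problem.

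\begin{definition}[Odd system]
A \emph{gate} is a continuous map $(\Sph^4)^k\to\RR^3$ that is odd in its first argument and even in each other argument. Let $\Gamma$ be a finite set of gates. An \emph{odd system over $\Gamma$} has variables $\phi_1,\dots,\phi_n\in\Sph^4$, with $n\ge2$. For each $j$ it has a function $g_j$, given by a gate of $\Gamma$ applied to a list of distinct variables that begins with $\phi_j$. An \emph{$\eta$-solution} is an assignment with $|g_j|\le\eta$ for all $j$.
\end{definition}

We say that an assignment is \emph{known to within $\eta$} if a rational vector at distance at most $\eta$ from each $\phi_j$ is given.

\begin{proposition}\label{prop:odd}
There are a finite set $\Gamma$ and a constant $\eta>0$ with the following property. From an instance of 2D-Tucker one can construct an odd system over $\Gamma$ in polynomial time. From any $\eta$-solution, known to within $\eta$, one can solve the instance in polynomial time.
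\end{proposition}

\begin{proposition}\label{prop:tensor}
Fix a finite set $\Gamma$ and $\eta>0$. From an odd system over $\Gamma$ with $n$ variables one can construct, in polynomial time, a pure third-order tensor with $I_2=2n+1$ and a tolerance $\varepsilon=n^{-O(1)}$ with the following property. From any solution of this instance of $\Orth(3,2,\{1,2\})$ one can compute an $\eta$-solution, to within $\eta$, in polynomial time.
\end{proposition}

\subsection{From 2D-Tucker to odd systems}

Let $\theta$ be a small rational constant, chosen at the end of this subsection, and put $\eta=\theta/10$. Constants in $O(\theta)$ are absolute.

The \emph{value} of a variable $\phi$ is $x=\phi(1)^2+\phi(3)^2\in[0,1]$. Let $h$ be a continuous $[0,1]$-valued function of some other variables that is even in each of them. We write $x\leftarrow h$, and call $\phi$ a \emph{cell}, if its gate is
\[
\bigl(\sqrt h\,\phi(2)-\sqrt{1-h}\,\phi(1),\ \ \sqrt h\,\phi(4)-\sqrt{1-h}\,\phi(3),\ \ \phi(5)\bigr).
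\]
The norm of this vector is the distance from $\phi$ to a plane whose unit vectors all have value $h$. Every $\eta$-solution therefore satisfies
\begin{equation}\label{eq:cell}
|x-h|\le2\eta+\eta^2<\theta/2 .
\end{equation}

The next lemma evaluates a rapidly varying function with these constant-precision cells. It adapts the folding and sampling arguments used in hardness proofs for fixed points \cite{cdt,rubinstein,pure}. The use of a Gray code to tolerate one undecided bit is also known; see \cite{ffl}.

\begin{lemma}\label{lem:sim}
Let $F:[0,1]^4\to[0,1]^2$ be computable to any precision in polynomial time, with a Lipschitz constant given in binary. To four cells with values $\mat x\in[0,1]^4$ one can add polynomially many cells, two of which have values $\mat y\in[0,1]^2$, so that the following holds. From any $\eta$-solution, known to within $\eta$, one can compute in polynomial time a point $\hat{\mat x}\in[0,1]^4$ with
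\[
\|\hat{\mat x}-\mat x\|_\infty\le5\theta,\qquad\|\mat y-F(\hat{\mat x})\|_\infty\le3\theta .
\]
The gates belong to a finite set that depends only on $\theta$.
\end{lemma}

\begin{proof}
\emph{Digitization:} Let
\[
t(x)=\min\Bigl\{1,\max\Bigl\{0,\frac{1-\theta-|2x-1|}{1-2\theta}\Bigr\}\Bigr\}.
\]
This function differs from the tent map $1-|2x-1|$ by at most $\theta$. For each input value $x_1$, add cells $x_{k+1}\leftarrow t(x_k)$ for $k<s$. Call position $k$ \emph{undecided} if $|x_k-1/2|\le\theta/2$. In that case \eqref{eq:cell} gives $x_{k+1}\ge1-\theta/2$, and then $x_l\le\theta/2$ for $l\ge k+2$. So at most one position is undecided.

Call $b\in\{0,1\}^s$ \emph{admissible} if $b_k$ is the integer nearest to $x_k$ at every decided position. With $\iota_0(y)=y/2$ and $\iota_1(y)=1-y/2$, let $b$ encode the number $\iota_{b_1}\circ\cdots\circ\iota_{b_s}(0)$. For admissible $b$ we have $|x_k-\iota_{b_k}(x_{k+1})|\le2\theta$. The encoded number is therefore within $4\theta+2^{1-s}$ of $x_1$.

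If two admissible strings differ at a position $k<s$, both continue with $1,0,\dots,0$. They encode the same number, because $\iota_1(0)=1$ and $\iota_0(1)=\iota_1(1)$. If they differ at position $s$, the numbers differ by $2^{1-s}$. Choose $s$ polynomially large, so that $2^{1-s}\le\theta$ and $F$ varies by at most $\theta$ over all admissible choices for the four inputs. Each $x_k$ is known to within $3\eta<\theta/2$, so rounding its approximation yields admissible strings. Let $\hat{\mat x}$ be the point they encode.

\emph{Evaluation:} Choose nine disjoint closed intervals inside $[(1-\theta)/2,(1+\theta)/2]$. Let $\chi_l$ be $0$ to the left of the $l$-th interval, $1$ to its right, and linear on it. Take a NAND circuit that receives four strings and computes $F$ at the encoded point to within $\theta$, using a number of output bits that depends only on $\theta$.

Build nine copies of this circuit. Copy $l$ has input cells with the rules $\chi_l(x_k)$, and each NAND gate is a cell with the rule $1-\chi_1(x)\chi_1(x')$. There are at most four undecided positions in total. In at least five copies, therefore, all the numbers $\chi_l(x_k)$ are bits and form admissible strings. By \eqref{eq:cell} and induction, every cell of such a copy is within $\theta/2$ of the correct bit. Its output, read through $\chi_1$, is within $2\theta$ of $F(\hat{\mat x})$. Give each coordinate of $\mat y$ the median of the nine outputs as its rule.
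\end{proof}

Cells alone describe a Brouwer fixed point problem. To reach PPA we add one variable that carries a line in the plane. This follows the principle that non-orientability is the source of PPA-hardness \cite{grigni,fg}.

\begin{proof}[Proof of Proposition \ref{prop:odd}]
Place the grid of Theorem \ref{thm:tucker} uniformly on $Q=[-1/2,1/2]^2\subset\mathbb C$. Replace the labels $\pm1,\pm2$ by $\pm1,\pm\sqrt{-1}$ and interpolate bilinearly. Compose the result with the radial retraction $\pi:\mathbb C\to Q$ to obtain a function $f$. It is $O(J)$-Lipschitz, $|f|\le1$, and
\[
f(p)=f(p/|p|)=-f(-p)\qquad(|p|\ge1).
\]
On a grid square without opposite labels, $f$ takes values on a segment between two adjacent fourth roots of unity. So if $|f(p)|^2<1/2$, any grid square containing $\pi(p)$ contains a solution.

For $p\in[-4,4]^2$ and $z\in[-1,1]^2$, viewed as complex numbers, put $w=\min\{1,\max\{0,|p|-1\}\}$ and
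\[
\zeta=(1-w)z+w\frac{p^2}{|p|^2},\qquad
\Delta(p,z)=|\zeta|\,f(p)\,\omega\,\overline{f(\omega)},\quad\text{where }\omega^2=\zeta/|\zeta|.
\]
We take $\zeta=z$ at $p=0$, and $\Delta=0$ when $\zeta=0$. Since $f$ is odd on the unit circle, the sign of $\omega$ is irrelevant. The factor $|\zeta|$ makes $\Delta$ an $O(J)$-Lipschitz function. We have $|\Delta|\le\sqrt2$ everywhere, and $\Delta=|f(p)|^2p/|p|$ for $|p|\ge2$. Hence
\[
F(p,z)=p-\Delta(p,z)
\]
takes values in $[-4,4]^2$. After affine changes of coordinates, Lemma \ref{lem:sim} applies to $F$.

The system has one special variable $\phi$. Write $\psi_1=\phi(1)+\sqrt{-1}\,\phi(2)$ and $\psi_2=\phi(3)+\sqrt{-1}\,\phi(4)$. For $r=1,2$, take four cells that represent a pair $(p_r,z_r)$, and attach to them the cells of Lemma \ref{lem:sim}. The two cells of $p_r$ copy the corresponding outputs $\mat y$. The two cells of $z_r$ copy the coordinates of $\psi_r^2$, which are even in $\phi$. The gate of $\phi$ is
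\begin{equation}\label{eq:special}
\bigl(\Ima(\bar p_1\psi_1),\ \Ima(\bar p_2\psi_2),\ \phi(5)\bigr),
\end{equation}
where the imaginary parts of complex numbers are read as real numbers.

Consider an $\eta$-solution. For both $r$, the decoded pair $(\hat p_r,\hat z_r)$ satisfies
\[
\hat p_r=p_r+O(\theta),\qquad\hat z_r=\psi_r^2+O(\theta),\qquad\Delta(\hat p_r,\hat z_r)=O(\theta).
\]
By \eqref{eq:special}, some $r$ has $|\psi_r|^2\ge(1-\eta^2)/2$. Fix it, drop the index, and evaluate $\zeta$ and $\omega$ at $(\hat p,\hat z)$. If $|\hat p|\le1$, then $\zeta=\hat z$. If $|\hat p|\ge1$, then \eqref{eq:special} gives $\psi=\pm|\psi|\hat p/|\hat p|+O(\theta)$, so $\hat z=|\psi|^2\hat p^2/|\hat p|^2+O(\theta)$. In both cases $|\zeta|\ge1/2-O(\theta)$. Consequently,
\[
|f(\hat p)|\,|f(\omega)|=O(\theta)<1/2
\]
for a sufficiently small constant $\theta$. One of $\pi(\hat p)$ and $\pi(\omega)$ thus lies in a square with opposite labels. We find it by inspecting the squares near these points for both values of $r$.
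\end{proof}

\subsection{From odd systems to quaternion tensors}

We first explain how a matrix in $\Sp(2)$ stores a variable. The traceless Hermitian $2\times2$ matrices have the real basis
\[
\mat X_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\mat X_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\mat X_{2+s}=\begin{bmatrix}0&\im_s\\-\im_s&0\end{bmatrix}\quad(s=1,2,3).
\]
For $\mat W\in\Sp(2)$ and $1\le\alpha\le5$, put
\[
r_\alpha(\mat W)=\Ima\bigl((\mat W^H\mat X_\alpha\mat W)(1,2)\bigr)\in\RR^3 .
\]
Let $\phi(\mat W)\in\RR^5$ consist of the first coordinates of $r_1(\mat W),\dots,r_5(\mat W)$.

\begin{lemma}\label{lem:sp2}
Let $\mat W,\mat W'\in\Sp(2)$.
\begin{enumerate}[i)]
\item $\phi(\mat W)\in\Sph^4$, and $\sum_\alpha r_\alpha\times(g\times r_\alpha)=2g$ for all $g\in\RR^3$, where $r_\alpha=r_\alpha(\mat W)$.
\item $r_\alpha(\mat W\mat O)=\det(\mat O)\,r_\alpha(\mat W)$ for real orthogonal $\mat O$.
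\item If $\tr(\mat W^H\mat Y\mat W)=\tr(\mat W'^H\mat Y\mat W')$ for all skew-Hermitian $\mat Y$, then $\mat W^H\mat W'$ is real orthogonal.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\mat X_\alpha$ are orthogonal and have equal norms. In this basis, $\mat X\mapsto\mat W^H\mat X\mat W$ has an orthogonal $5\times5$ matrix, whose last three rows are $[r_1,\dots,r_5]$. Thus $\sum_\alpha r_\alpha r_\alpha^T=\mat I$. Together with $r\times(g\times r)=|r|^2g-rr^Tg$, this proves i). The imaginary part of a Hermitian matrix is antisymmetric, which gives ii).

For iii), note that $\Rea(\tr(\mat W^H\mat Y\mat W)\im_s)=\Rea\tr(\mat Y\mat W\im_s\mat W^H)$. The given traces therefore determine the skew-Hermitian matrices $\mat W\im_s\mat W^H$. It follows that the unitary matrix $\mat W^H\mat W'$ commutes with every $\im_s$, so it is real.
\end{proof}

We also need an elementary fact about approximate eigenvectors.

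\begin{lemma}\label{lem:column}
Let $\mat H$ be Hermitian, $\mat U\in\Sp(d)$ and $\|\off(\mat U^H\mat H\mat U)\|\le\mu$. If $\|\mat H\mat x-\lambda\mat x\|\le\mu$ for a real $\lambda$ and a vector with $\|\mat x\|\ge1$, then some column $\mat u$ of $\mat U$ has $\|\mat H\mat u-\lambda\mat u\|\le3\sqrt d\,\mu$.
\end{lemma}

\begin{proof}
Normalize $\mat x$ and choose a column with $|\mat x^H\mat u|\ge d^{-1/2}$. The real number $\nu=\mat u^H\mat H\mat u$ satisfies $\|\mat H\mat u-\nu\mat u\|\le\mu$. Computing $\mat x^H\mat H\mat u$ in two ways gives $|\nu-\lambda|\,|\mat x^H\mat u|\le2\mu$, and the claim follows.
\end{proof}

\paragraph{The construction}
Fix an odd system with $n$ variables. We use a parameter $\delta=n^{-c_0}$, where $c_0$ is a large integer constant. The symbol $O_n(t)$ denotes a quantity of norm at most $t$ times a polynomial in $n$. This polynomial depends on $\Gamma$ and $\eta$, but not on $\delta$. The index sets of mode $2$ and mode $1$ are built in turn.

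\emph{Variables.} Mode $2$ has the indices $0,1,\dots,2n$. They are divided into block $0$, which is $\{0\}$, and the blocks $\{2j-1,2j\}$ for $1\le j\le n$. Let $\mat X_{j\alpha}$ be $\mat X_\alpha$ placed on block $j$, and let
\[
\mat D=\diag\bigl(-n(n+1),1,1,2,2,\dots,n,n\bigr).
\]
These matrices are Hermitian and traceless. Let the $\mat Y_\beta$ run through the standard real bases of the skew-Hermitian matrices on the individual blocks. For $\mat U\in\Sp(2n+1)$, define the pure quaternions
\[
\ell_\beta(\mat U)=\tr(\mat U^H\mat Y_\beta\mat U).
\]
Call $\mat W=\diag(1,\mat W_1,\dots,\mat W_n)$, with all $\mat W_j\in\Sp(2)$, a \emph{configuration}. It defines the assignment $\phi_j=\phi(\mat W_j)$. On a configuration, the three $\ell_\beta$ of block $0$ equal $\im_1,\im_2,\im_3$.

\emph{Polynomials.} On configurations, put $r_{j\alpha}=r_\alpha(\mat W_j)$ and consider $g_j\times r_{j\alpha}$. By Lemma \ref{lem:sp2} ii) and the parities of a gate, this function is unchanged when any $\mat W_l$ is multiplied on the right by a real orthogonal matrix. By Lemma \ref{lem:sp2} iii) and compactness, it is a continuous function of the $\ell_\beta$ of the blocks that occur in $g_j$. The Stone--Weierstrass theorem gives an $\RR^3$-valued rational polynomial $v_{j\alpha}$ in their real coordinates with $|v_{j\alpha}-g_j\times r_{j\alpha}|\le\eta/5$. Since $|r_{j\alpha}|\le1$, Lemma \ref{lem:sp2} i) yields
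\begin{equation}\label{eq:approx}
\Bigl|\sum\nolimits_\alpha r_{j\alpha}\times v_{j\alpha}-2g_j\Bigr|\le\eta .
\end{equation}
The $s$-th coordinate of a pure quaternion $\ell$ is $-(\im_s\ell+\ell\im_s)/2$. So, on configurations, $v_{j\alpha}$ is a rational linear combination of ordered products of the $\ell_\beta$. Only five such expressions are needed for each gate in $\Gamma$, and they are fixed constants of the reduction.

\emph{Triangles.} For each $j$ take five triangles, indexed by $\alpha$, that share one vertex $c_j$ and are otherwise disjoint. Number the vertices of the resulting graph by $1,\dots,11n$, and put $\mat\Lambda=\diag(1,\dots,11n)$. Let $\mat A_{j\alpha}$ be the real symmetric matrix with entry $1$ on the two edges of triangle $(j,\alpha)$ at $c_j$, entry $-1$ on its third edge, and zeros elsewhere. Define
\[
\mat V(b,a)=(a-b)\,v_{j\alpha}\qquad\text{if $ab$ is an edge of triangle $(j,\alpha)$},
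\]
and let the other entries of $\mat V$ be zero. On configurations $v_{j\alpha}$ is pure, so $\mat V$ is Hermitian.

\emph{Linearization.} We realize $\mat V$ as a Schur complement. This combines self-adjoint linearization \cite{anderson} with the separation of scales used in perturbation gadgets \cite{kkr}. For $b<a$, consider a term $\gamma\ell_{\beta_1}\cdots\ell_{\beta_k}$ of $\mat V(b,a)$, with $\gamma$ rational. Let $\mat L$ be the upper bidiagonal matrix of order $k+1$ with unit diagonal and superdiagonal $-\ell_{\beta_1},\dots,-\ell_{\beta_k}$. Then $\mat L^{-1}(1,k+1)=\ell_{\beta_1}\cdots\ell_{\beta_k}$. Associate with this term the blocks
\[
\begin{bmatrix}0&\mat L^H\\\mat L&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-\gamma\,\mat e_b\mat e_1^T&\ \mat e_a\mat e_{k+1}^T\end{bmatrix}.
\]
Let $\mat C(\mat U)$ be the direct sum of the blocks of the first kind, and let the real matrix $\mat B$ consist of the blocks of the second kind, side by side. Append to $\mat C$ a $1\times1$ block containing a positive integer $h$, and append a zero column to $\mat B$. Call this last index $*$. There are $O(n)$ blocks, each of bounded size. Thus $\mat B$, $\mat C(\mat U)$ and $\mat C(\mat U)^{-1}$ are $O_n(1)$ if $h$ is. Block inversion gives
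\begin{equation}\label{eq:schur}
\mat V=-\mat B\,\mat C(\mat W)^{-1}\mat B^T
\end{equation}
on configurations. Put
\[
\mat H(\mat U)=\begin{bmatrix}\mat\Lambda&\delta^{-1}\mat B\\\delta^{-1}\mat B^T&\delta^{-3}\mat C(\mat U)\end{bmatrix}=\mat H_0+\sum\nolimits_\beta\mat H_\beta\,\ell_\beta(\mat U).
\]
Here $\mat H_0$ is real symmetric, the $\mat H_\beta$ are real skew-symmetric, and all are $O_n(\delta^{-3})$. Choose $h=O_n(1)$ so large that, for every unitary $\mat U$, the eigenvalue $h\delta^{-3}$ of the eigenvector $\mat e_*$ exceeds all other eigenvalues of $\mat H(\mat U)$ by at least $1$. The indices of $\mat H$ are the indices of mode $1$. We pad the $\mat A_{j\alpha}$ with zeros to this size.

\emph{The tensor.} Define the Hermitian matrix
\begin{equation}\label{eq:R}
\mat R=\mat e_*\mat e_*^T\otimes\mat D+\delta^5\sum_{j,\alpha}\mat A_{j\alpha}\otimes\mat X_{j\alpha}+\delta^{13}\Bigl(I_2^{-1}\mat H_0\otimes\mat I+\sum_\beta\mat H_\beta\otimes\mat Y_\beta\Bigr).
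\end{equation}
It is $O_n(1)$, and its last summand is $O_n(\delta^{10})$. Set $\tau=\delta^{23}$, $\varepsilon=\tau^2$, $\mat R'=\frac13\Rea\mat R+\frac12\Ima\mat R$, and
\[
\mat M=[\mat M_1,\mat M_2,\mat M_3],\qquad\mat M_s=\im_s\mat I+\tau\Ima(\mat R'\im_s).
\]
Every quaternion $q$ satisfies $\sum_s\Ima(q\im_s)\bar\im_s=3\Rea q+2\Ima q$. Therefore
\begin{equation}\label{eq:MM}
\mat M\mat M^H=3\mat I+2\tau\mat R+O_n(\tau^2).
\end{equation}
Finally, let $t_{abc}=\mat M((a,b),c)$. This is a pure rational tensor of size $I_1\times I_2\times3I_1I_2$, and it can be computed in polynomial time.

\begin{proof}[Proof of Proposition \ref{prop:tensor}]
Take any solution for this tensor and tolerance. Replace each factor by its unitary polar factor, which moves it by at most $\varepsilon$. Then $\off(\mat G_1)$ and $\off(\mat G_2)$ are $O_n(\tau^2)$. We show that $\mat U_2$ is close to a configuration, determine $\mat U_1$, and read off the equations of the odd system.

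\emph{The orthogonality equations:} As in Lemma \ref{lem:gram}, $\mat G_1$ and $\mat G_2$ are real-linear functions of $\mat M\mat M^H$ that do not involve $\mat U_3$. Write $\widetilde{\mat X}=\mat U_2^H\mat X\mat U_2$. By \eqref{eq:core}, a summand $\mat A\otimes\mat X$ with $\mat A$ real contributes
\[
\mat U_1^H\bigl(\mat A\tr\widetilde{\mat X}\bigr)\mat U_1\ \text{ to }\mat G_1,\qquad
\tr\bigl(\mat U_1^H\mat A\,\widetilde{\mat X}(b,b')\,\mat U_1\bigr)\ \text{ to }\mat G_2(b,b').
\]
The identity in \eqref{eq:MM} contributes only to the diagonals. If $\mat X$ is Hermitian and traceless, then $\tr\widetilde{\mat X}=0$, so the first two summands of \eqref{eq:R} do not contribute to $\mat G_1$. Since $\tau/\delta^{13}=\delta^{10}$, mode $1$ gives
\begin{equation}\label{eq:mode1}
\off\bigl(\mat U_1^H\mat H(\mat U_2)\mat U_1\bigr)=O_n(\delta^{10}).
\end{equation}
By Lemma \ref{lem:column} and the choice of $h$, some column of $\mat U_1$ is $\mat e_*q_*+O_n(\delta^{10})$, with $|q_*|=1$. The other entries of row $*$ are then $O_n(\delta^{10})$. Hence mode $2$ gives, for $b\ne b'$,
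\begin{equation}\label{eq:mode2}
\bar q_*\widetilde{\mat D}(b,b')q_*+\delta^5\sum_{j,\alpha}\tr\bigl(\mat U_1^H\mat A_{j\alpha}\widetilde{\mat X}_{j\alpha}(b,b')\mat U_1\bigr)=O_n(\delta^{10}).
\end{equation}

\emph{The second factor:} By \eqref{eq:mode2}, $\off(\widetilde{\mat D})=O_n(\delta^5)$. The distinct eigenvalues of $\mat D$ differ by at least $1$, so each column of $\mat U_2$ is within $O_n(\delta^5)$ of a vector supported on one block. By orthonormality, no block receives more columns than its size, and thus each receives exactly that many. After permuting the columns,
\[
\mat U_2=\diag(q,\mat W_1,\dots,\mat W_n)+O_n(\delta^5),\qquad|q|=1,\quad\mat W_j\in\Sp(2).
\]
By \eqref{eq:core}, the pair $(q\mat U_1,\mat U_2\bar q)$ gives the same core as $(\mat U_1,\mat U_2)$. We may therefore assume that $\mat U_2=\mat W+O_n(\delta^5)$ for a configuration $\mat W$, with \eqref{eq:mode1} and \eqref{eq:mode2} still valid. From now on, $g_j$, $r_{j\alpha}$, $v_{j\alpha}$, $\mat V$, $\mat C$ and $\mat H$ are evaluated at $\mat W$. Since $\mat H(\mat U_2)-\mat H=O_n(\delta^2)$, we have
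\begin{equation}\label{eq:diag}
\off(\mat U_1^H\mat H\mat U_1)=O_n(\delta^2).
\end{equation}

Take $(b,b')=(2j-1,2j)$, and let $\mat u,\mat u'$ be these two columns of $\mat U_2$. Both are $O_n(\delta^5)$ outside block $j$, and $\mat D-j\mat I$ vanishes on that block. So
\[
\widetilde{\mat D}(b,b')=\mat u^H(\mat D-j\mat I)\mat u'=O_n(\delta^{10}).
\]
Also $\widetilde{\mat X}_{l\alpha}(b,b')=O_n(\delta^5)$ for $l\ne j$, and $\Ima\widetilde{\mat X}_{j\alpha}(b,b')=r_{j\alpha}+O_n(\delta^5)$. The real part of $\widetilde{\mat X}_{j\alpha}(b,b')$ does not contribute to \eqref{eq:mode2}, because $\mat A_{j\alpha}$ is Hermitian and traceless. Dividing \eqref{eq:mode2} by $\delta^5$ gives
\begin{equation}\label{eq:trace}
\tr(\mat U_1^H\mat Z_j\mat U_1)=O_n(\delta^5),\qquad\text{where }\mat Z_j=\sum\nolimits_\alpha\mat A_{j\alpha}r_{j\alpha}.
\end{equation}

\emph{The first factor:} For $1\le a\le11n$, put
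\[
\mat w_a=\mat e_a+\delta\sum_{b\ne a}\mat e_b\frac{\mat V(b,a)}{a-b}\in\HH^{11n}.
\]
As $\mat V$ has zero diagonal, $(\mat\Lambda+\delta\mat V)\mat w_a=a\mat w_a+O_n(\delta^2)$. By \eqref{eq:schur}, the vector $\mat x=(\mat w_a,-\delta^2\mat C^{-1}\mat B^T\mat w_a)$ satisfies $\mat H\mat x=a\mat x+O_n(\delta^2)$. By \eqref{eq:diag} and Lemma \ref{lem:column}, some column $(\mat y,\mat z)$ of $\mat U_1$ satisfies the same relation. Its second block row gives
\[
\mat z=-\delta^2\mat C^{-1}\mat B^T\mat y+O_n(\delta^3),
\]
and its first block row then gives $(\mat\Lambda+\delta\mat V)\mat y=a\mat y+O_n(\delta^2)$. For $b\ne a$ this reads
\[
(a-b)\,\mat y(b)=\delta(\mat V\mat y)(b)+O_n(\delta^2).
\]
It follows first that $\mat y(b)=O_n(\delta)$, and then, by substitution, that $\mat y=\mat w_a\mat y(a)+O_n(\delta^2)$. Since the column has norm one, it equals
\begin{equation}\label{eq:cols}
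(\mat w_aq_a,0)+O_n(\delta^2),\qquad|q_a|=1 .
\end{equation}
Different $a$ give different columns. Every remaining column is orthogonal to all of \eqref{eq:cols}. Since $[\mat w_1,\dots,\mat w_{11n}]=\mat I+O_n(\delta)$, its first $11n$ entries are $O_n(\delta^2)$. The matrix $\mat Z_j$ is supported on these indices, so
\begin{equation}\label{eq:sum}
\tr(\mat U_1^H\mat Z_j\mat U_1)=\sum_{a=1}^{11n}\bar q_a\,(\mat w_a^H\mat Z_j\mat w_a)\,q_a+O_n(\delta^2).
\end{equation}

\emph{Cancellation on the triangles:} We have no control over the $q_a$, so we examine each summand of \eqref{eq:sum} separately. The matrix $\mat Z_j$ is symmetric, with pure entries and zero diagonal. If $ab$ is an edge of triangle $(j,\alpha)$, then $\mat w_a(b)=\delta v_{j\alpha}$ is pure. Hence
\[
\mat w_a^H\mat Z_j\mat w_a=2\sum_{b\ne a}\mat Z_j(a,b)\times\mat w_a(b)+O_n(\delta^2)
=2\delta\sum_\alpha\Bigl(\sum_b\mat A_{j\alpha}(a,b)\Bigr)\,r_{j\alpha}\times v_{j\alpha}+O_n(\delta^2).
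\]
Row $c_j$ of $\mat A_{j\alpha}$ has sum $2$, and every other row has sum $0$. So only the summand $a=c_j$ of \eqref{eq:sum} has a term of order $\delta$, and conjugation by $q_{c_j}$ preserves its modulus. Comparing with \eqref{eq:trace}, we obtain
\[
\sum\nolimits_\alpha r_{j\alpha}\times v_{j\alpha}=O_n(\delta).
\]
By \eqref{eq:approx}, $|g_j|\le\eta/2+O_n(\delta)\le\eta$ for all $j$, once $c_0$ is large enough. Thus $\phi_j=\phi(\mat W_j)$ is an $\eta$-solution.

The column permutation can be read from the given rational factor $\mat U_2$. So can $q$ and the $\mat W_j$, to within $O_n(\delta^5)$. This determines the solution to within $\eta$ in polynomial time.
\end{proof}

\subsection{Arbitrary orders and sets of modes}

\begin{proof}[Proof of Theorem \ref{thm:main} iii)]
Membership in PPA is part i). Theorem \ref{thm:tucker} and Propositions \ref{prop:odd} and \ref{prop:tensor} prove hardness of $\Orth(3,2,\{1,2\})$, for pure tensors and an inverse-polynomial tolerance.

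Suppose that $K$ contains left modes $k<k'$. Place the three modes of the hard tensor at the positions $k$, $k'$ and $N$, and give all other modes size one. Position $N$ is a right mode because $m<N$. The factors of the added modes are scalars, and in \eqref{eq:core} each can be absorbed into a neighboring factor on its own side. After $\varepsilon$ is divided by a polynomial in the dimensions, any solution of the padded instance therefore gives a solution of the original one.

Finally, conjugating \eqref{eq:core} and reversing the order of the modes exchanges left and right. It preserves purity, and $\langle\ten A,\ten B\rangle_R=\langle\bar{\ten A},\bar{\ten B}\rangle_L$. This settles the case in which $K$ contains two right modes.
\end{proof}

\begin{remark}
The right factor plays no role in Proposition \ref{prop:tensor}. Making both left modes orthogonal is therefore equally hard when two left factors are applied and the third mode is not transformed. This is the format used for image fusion in \cite{miao}.
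\end{remark}

\section{Conclusions}\label{sec:concl}

For the two-sided quaternion HOSVD of fixed order, we have determined the complexity of making any prescribed set of modes orthogonal. One mode on each side takes polynomial time. Two modes on the same side are PPA-complete, and so is all-orthogonality from order three onwards. Unless PPA can be solved in polynomial time, the number of orthogonal modes guaranteed in \cite{ya} is thus optimal.

The lower bound concerns the worst case and an inverse-polynomial tolerance. It makes no claim about a constant tolerance or about typical data. For the one-sided format $m=N$, in which every mode receives a left factor, we have proved membership in PPA but not hardness.

\appendix

\section{Proof of Lemma \ref{lem:bu}}\label{sec:app}

The proof is a combinatorial form of the cup product argument modulo two. Let $d=d_1+\cdots+d_r$. List the functions as $f_1,\dots,f_d$, starting with those of the first sphere, then those of the second, and so on. The group $\{\pm1\}^r$ acts on $X$ and multiplies each $f_i$ by a known sign.

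\emph{Triangulation:} For an integer $M\ge1$, subdivide the boundary of $[-M,M]^{d_l+1}$ into unit cubes. Let $P_l$ be the set of its nonempty faces, ordered by inclusion, and let $P=P_1\times\cdots\times P_r$. Projecting the centers of faces radially associates a point $x_p\in X$ with each $p\in P$. Choose $M$ so that every $f_i(x_p)$ varies by at most $\mu/2$ along any chain of $P$. Under the computational assumptions, $M$ has polynomial bit length.

The chains of the product order on $P\times\{0<1\}$ triangulate $X\times[0,1]$. Maximal chains have $d+2$ elements. Call a chain with $d+1$ elements a \emph{facet}. A facet contained in $P\times\{0\}$ or $P\times\{1\}$ lies in one maximal chain, and every other facet lies in two. The group preserves the rank of each element, and no nontrivial group element fixes any element.

\emph{Labels:} Let $\sigma_l(p)$ be the sign of the last nonzero coordinate of the center of the $l$-th component of $p$. Define $s_i(p,0)$ as the product of the $\sigma_l(p)$ over those $l$ for which $f_i$ is odd in the $l$-th variable.

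Each orbit in $P$ has one representative $p$ with all $\sigma_l(p)=1$. For this representative, let $s_i(p,1)$ be the sign of an approximation of $f_i(x_p)$ to within $\mu/4$, with zero counted as positive. Extend $s_i(\cdot,1)$ to the orbit using the parities of $f_i$. Then $s_i(p,1)f_i(x_p)\ge-\mu/4$ for all $p$.

Call a facet $q_0<\cdots<q_d$ \emph{marked} if $s_i(q_{i-1})\ne s_i(q_i)$ for $i=1,\dots,d$. This property is invariant under the group. If a marked facet lies in $P\times\{1\}$, then $|f_i|\le\mu$ for all $i$ at each of its points.

\emph{Parity:} Every maximal chain $q_0<\cdots<q_{d+1}$ contains an even number of marked facets. To see this, let $a_i,b_i\in\mathbb F_2$ indicate whether $s_i(q_{i-1})\ne s_i(q_i)$ and whether $s_i(q_i)\ne s_i(q_{i+1})$, respectively. Deleting each element in turn shows that the number of marked facets, modulo two, is
\[
b_1\cdots b_d+\sum_{i=1}^d a_1\cdots a_{i-1}(a_i+b_i)b_{i+1}\cdots b_d+a_1\cdots a_d .
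\]
This sum telescopes to zero.

\emph{The starting orbit:} Consider a marked facet in $P\times\{0\}$. Each step raises the dimension of exactly one component by one. The first $d_1$ labels equal $\sigma_1$, so the first $d_1$ steps all take place in the first component, which is constant afterwards. From then on, the next $d_2$ labels equal $\sigma_2$ up to constant signs. Continuing in this way, we see that the components are raised one after another, and that $\sigma_l$ changes at each step in component $l$. Conversely, any such chain is marked.

A step changes one integer coordinate of a center by $\pm1/2$, so it preserves the sign of every nonzero coordinate. Thus $\sigma_l$ changes only if the index of the last nonzero coordinate increases. There are $d_l$ steps and $d_l+1$ coordinates. The component must therefore start at the vertex $\pm M\mat e_1$, and step $t$ must move coordinate $t+1$ away from zero, with the sign forced by alternation. Hence the marked facets in $P\times\{0\}$ form exactly one orbit, which is explicitly known.

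\emph{The graph:} In each maximal chain, order the marked facets by the rank of the deleted element and pair them consecutively. This pairing is invariant under the group. It defines a graph on the orbits of marked facets, in which orbits at level $0$ or $1$ have degree one and all others have degree two. There is exactly one vertex at level $0$, so another vertex of degree one exists. Every such vertex lies at level $1$ and gives a point where all $|f_i|\le\mu$.

Letting $\mu\to0$ and using compactness gives a common zero. Under the computational assumptions, orbit representatives, labels and neighbors can be computed in polynomial time. The search problem therefore lies in PPA. \qed

\end{document}
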